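# Optimal Statistical Rates for Wasserstein Robust Optimization and Satisficing under Every Law-Invariant Coherent Risk Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Between training and deployment, data points may move and their frequencies may change. For Wasserstein Distributionally Robust Optimization (DRO) and Robust Satisficing (RS), Li, Mao, Xu and Zhan bounded the expected target loss, assuming Lipschitz losses on a bounded space. We prove such bounds for every law-invariant coherent risk measure, with neither assumption, simultaneously for all hyperparameters and targets. The statistical error is an entropy integral built from a modulus of the risk measure. For classes with $D\gtrsim(\log\log n)^3$ parameters, it matches, up to a universal constant and for each risk measure, a lower bound that holds even without shift. Wasserstein robustness therefore leaves the worst-case learning rate unchanged. For the expectation, the result removes the diameter term from the earlier bounds. For conditional value-at-risk at tail level $\alpha$, it replaces the factor $1/\alpha$ that those bounds would give by the optimal $1/\sqrt\alpha$. It also controls the expected loss under targets that both transport and reweight the source.

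## 1. Research Problem

A decision learned from one distribution is often used under another. Robust methods respond by evaluating each decision $f\in\mathcal F$ on perturbations of the empirical distribution $\hat P_n$. Write $\rho_P(f)$ for the risk of the loss $\ell(f,z)$ when $z\sim P$. This risk may be the expectation, a tail measure such as conditional value-at-risk (CVaR), or a worst-case expectation over reweightings of $P$.

With $B(P,r)=\{Q:d_W(Q,P)\le r\}$ denoting the type-1 Wasserstein ball, DRO solves

$$\min_{f\in\mathcal F}\ \sup_{Q\in B(\hat P_n,r)}\rho_Q(f).\tag{1}$$

For the expectation, dimension-free guarantees were developed by Lee and Raginsky [2018], An and Gao [2021], Azizian et al. [2023] and Le and Malick [2024]. Wu et al. [2022] allow general risk measures, mainly with affine decision rules, and bound the source risk using a vanishing radius. Birrell and Shen [2026] prove concentration for classification with Lipschitz losses over a different ambiguity set, which reweights first and then transports.

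RS [Long et al., 2023] fixes a reference value $\tau$ and solves

$$k_\tau=\min\big\{k\ge0:\ f\in\mathcal F,\quad \rho_Q(f)-\tau\le k\,d_W(Q,\hat P_n)\ \text{ for all }Q\big\}.\tag{2}$$

Its first statistical guarantees [Li et al., 2024] deteriorate with the data dimension. The work closest to ours is Li et al. [2025], extended in Li et al. [2026]. They bound the excess expected target loss of both methods for $L$-Lipschitz losses with values in $[0,M]$. Their statistical error has order

$$\frac{\mathcal C(\mathcal A)+L\operatorname{diam}(\mathcal Z)+M\sqrt{\log(2/\delta)}}{\sqrt n},\tag{3}$$

where $\mathcal C(\mathcal A)$ is the entropy integral of the loss class. To treat CVaR at tail level $\alpha$, one can apply (3) to the losses $t+(\ell-t)_+/\alpha$ of Rockafellar and Uryasev [2000]. This multiplies the error by $1/\alpha$. For $\chi^2$ or Kullback–Leibler reweighting, the corresponding factor is infinite.

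More is known without transport. Mhammedi et al. [2020] obtain the factor $1/\sqrt\alpha$ for CVaR. Bartl and Tangpi [2020] give plug-in rates for law-invariant risk measures, and Y. Li [2026] studies general divergence balls. For Cressie–Read divergences, Duchi and Namkoong [2021] find the optimal power of $n$ and leave the optimal dimension dependence open. Aigner-Horev et al. [2026] study that family under the 0–1 loss.

We bound the target error of (1) and (2) for all law-invariant coherent criteria and all bounded loss classes with a single formula. For parametric classes we show that the formula is optimal for each criterion.

## 2. Key Methodology and Assumptions

Let $(\mathcal Z,d)$ be a separable metric space, possibly unbounded. We allow $d_W=\infty$ and set $0\cdot\infty=0$. The sample consists of $n$ independent draws from a source $P^*$. Throughout, $C$ and $c$ denote positive universal constants.

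**Assumption 1 (Bounded losses).** Each $\ell(f,\cdot)$ is upper semicontinuous with values in $[0,M]$.

**Assumption 2 (Risk criterion).** There is a nonempty set $\mathcal G$ of nondecreasing concave functions $g:[0,1]\to[0,1]$, with $g(0)=0$ and $g(1)=1$, such that for bounded $X\ge0$,

$$\rho(X)=\sup_{g\in\mathcal G}\rho^g(X),\qquad \rho^g(X)=\int_0^\infty g\big(\Pr(X>t)\big)\,dt.$$

Every law-invariant coherent risk measure on $L^\infty$ of an atomless probability space has this form [Kusuoka, 2001; Jouini et al., 2006]. The expectation has $g(p)=p$, and CVaR has $g(p)=\min\{p/\alpha,1\}$. Worst-case expectations over $\phi$-divergence balls are further examples.

For a target $\tilde P$, define

$$J^*=\inf_f\rho_{P^*}(f),\qquad \tilde J=\inf_f\rho_{\tilde P}(f),\qquad \mathcal R_{\tilde P}(f)=\rho_{\tilde P}(f)-\tilde J.$$

The functionals behind (1) and (2) are

$$R_r(P,f)=\sup_{Q\in B(P,r)}\rho_Q(f),\qquad F_k(P,f)=\sup_Q\{\rho_Q(f)-k\,d_W(Q,P)\}.$$

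Let $J_r^*=\inf_fR_r(P^*,f)$ be the best robust risk available when the source is known.

**The modulus of the criterion.** For $m\ge1$ and $\eta\in(0,\infty]$, set

$$\kappa_m(\eta)=\sup\big\{\rho(X):\ 0\le X\le1,\ \ \mathbb EX^2\le\eta^2,\ \ X\text{ takes at most }m\text{ nonzero values}\big\}.$$

Let $\varphi(p)=\sup_{g\in\mathcal G}g(p)$ be the risk of a Bernoulli($p$) loss. Then

$$\omega(\eta):=\kappa_1(\eta)=\sup_{0<p\le1}\varphi(p)\min\{1,\eta/\sqrt p\}.$$

This function plays the role of the Hellinger modulus of Donoho and Liu [1991].

The function $\varphi$ is nondecreasing and subadditive, and $\varphi(p)/p\ge1$ is nonincreasing. The modulus $\kappa_m(\eta)$ is nondecreasing in both arguments and equals $1$ for $\eta\ge1$. Rescaling $X$, and testing constants and indicators, gives

$$\kappa_m(a\eta)\le a\,\kappa_m(\eta)\quad(a\ge1),\qquad \kappa_m(\eta)\ge\max\{\eta,\varphi(\eta^2)\}\quad(\eta\le1).\tag{4}$$

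Finally, put

$$\beta=\sup_{p>0}\frac{\varphi(p)}p\in[1,\infty],\qquad \lambda=\log\big(e+\log\min\{\beta,n\}\big).$$

For the expectation $\beta=\lambda=1$. In all cases $\lambda=O(\log\log n)$.

**Method.** We linearize the risk at a nearly worst-case distribution and chain the resulting transport envelopes, which are the objects used by Lee and Raginsky [2018]. The linearized loss can be very steep, and each link of the chain has its own worst-case transport. We stop refining the steep components early, following the adaptive truncation idea of Ossiander [1987]. A monotone comparison in the style of Topkis [1998] then controls the variance of every link through one worst-case distribution.

## 3. Generalization Error Bounds

We begin with a benchmark for all learning rules. It adapts the classical construction of Devroye and Lugosi [1995].

**Proposition 1 (Lower bound).** *Let $\rho$ satisfy Assumption 2, let $1\le D\le n$ be integers, and let $r\ge0$. If $r>0$, assume $\varphi(0+)=0$. There are a finite set $\mathcal Z\subset\mathbb R$ and a class of $2^D$ losses with values in $\{0,M\}$ such that the following holds. For every possibly randomized rule $\hat f\in\mathcal F$, some source $P^*$ gives*

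$$\rho_{P^*}(\hat f)\ \ge\ J_r^*+cM\,\omega\big(\sqrt{D/n}\big)$$

*with probability at least $1/7$.*

Let $\mathcal A=\{\ell(f,\cdot):f\in\mathcal F\}$. Let $\mathcal N(u)$ be its sup-norm covering number with centers in $\mathcal A$, and let $\mathcal C(\mathcal A)=\int_0^M\sqrt{\log\mathcal N(u)}\,du$. For $\delta\in(0,1)$, define

$$\mathcal E_n=C\int_0^M\kappa_{M/u}\!\left(\sqrt{\frac{\log\mathcal N(u)+\lambda M/u+\log(1/\delta)}{n}}\right)du.\tag{5}$$

**Theorem 1 (Uniform bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $f\in\mathcal F$ and all $r,k\ge0$,*

$$|R_r(P^*,f)-R_r(\hat P_n,f)|\le\mathcal E_n,\qquad |F_k(P^*,f)-F_k(\hat P_n,f)|\le\mathcal E_n.$$

The metric does not appear in (5). The proof also applies with the cost $d^p$ in place of $d$, so Theorem 1 holds for Wasserstein balls of every finite order.

The next two results hold on the event of Theorem 1, for every target with $d_W(P^*,\tilde P)<\infty$. Their hyperparameters may depend on the data.

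Let $L\in[0,\infty]$ be a common Lipschitz constant of the losses. Let $\underline J=\inf_{f,g}\rho^g_{P^*}(f)$, which equals $J^*$ when $\mathcal G$ is a singleton. Set $L_0=\beta L$, and for $r>0$ set

$$L_r=\min\Big\{\beta L,\ \frac{J_r^*-\underline J+2\mathcal E_n}{r}\Big\}.$$

**Theorem 2 (Generalization error bound of DRO).** *For every $r\ge0$, every solution of (1) satisfies*

$$\mathcal R_{\tilde P}(\hat f_{DRO})\le\underbrace{[J^*-\tilde J]}_{\text{Common term}}+\underbrace{L_r\,\big(d_W(P^*,\tilde P)-r\big)_+}_{\text{Shift term}}+\underbrace{[J_r^*-J^*]}_{\text{Regularization term}}+\underbrace{2\mathcal E_n}_{\text{Statistical error}}.$$

For RS, take $\tau_\epsilon=\inf_f\rho_{\hat P_n}(f)+\epsilon$. Let $k^*(\epsilon)=\inf\{k:F_k(P^*,f)\le J^*+\epsilon\text{ for some }f\}$ be the best population fragility, with $\inf\emptyset=\infty$.

**Theorem 3 (Generalization error bound of RS).** *For every $\epsilon\ge0$, every solution of (2) with $\tau=\tau_\epsilon$ satisfies*

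$$\mathcal R_{\tilde P}(\hat f_{RS})\le\underbrace{[J^*-\tilde J]}_{\text{Common term}}+\underbrace{k_{\tau_\epsilon}\,d_W(P^*,\tilde P)}_{\text{Shift term}}+\underbrace{\epsilon}_{\text{Satisficing term}}+\underbrace{2\mathcal E_n}_{\text{Statistical error}}.$$

*Moreover, $k_{\tau_\epsilon}\le k^*(\epsilon-2\mathcal E_n)$.*

**Proposition 2 (Explicit rates).**

*(a) Suppose $\rho(X)\le A(\mathbb EX^q)^{1/q}$ for all bounded $X\ge0$, where $q\ge2$. Then*

$$\mathcal E_n\le\frac{CA}{n^{1/q}}\left[\int_0^M(\log\mathcal N(u))^{1/q}du+M\big(\lambda+\log(1/\delta)\big)^{1/q}\right].$$

*(b) Suppose $\log\mathcal N(u)\le D\log(eM/u)$ for $0<u\le M$. Then, for every $\rho$,*

$$\mathcal E_n\le CM\,\omega\!\left(\sqrt{\frac{D+\lambda^3+\log(1/\delta)}n}\right).$$

Fix $\delta<1/7$ and suppose $\varphi(0+)=0$. Propositions 1 and 2(b) show that, for $\lambda^3\le D\le n$, the worst-case statistical error over such classes is

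$$\Theta\big(M\,\omega(\sqrt{D/n})\big)$$

at every radius. The constants do not depend on $\rho$ or $r$, and (1) attains the rate without modification.

We do not claim an exact match for smaller $D$ or for arbitrary entropy profiles. Appendix B.1 shows that the iterated logarithm $\lambda$ cannot be removed from Theorem 1.

## 4. Comparative Statics across Risk Criteria

### 4.1. Scenario I: Transport Only

Let $\rho$ be the expectation, so that (1) and (2) are the estimators of Li et al. [2025]. Proposition 2(a) gives

$$\mathcal E_n\le C\,\frac{\mathcal C(\mathcal A)+M\sqrt{\log(2/\delta)}}{\sqrt n}.$$

Up to the universal constant, this is (3) without the diameter term. The other terms in Theorem 2 are also no larger than theirs:

- The coefficient $L_r$ is at most $L$, and it is finite for $r>0$ even when the loss is discontinuous.
- The distance $(d_W(P^*,\tilde P)-r)_+$ is at most $\inf_{P\in B(P^*,r)}d_W(\tilde P,P)$.
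- The regularization term is at most $R_r(P^*,f^*)-J^*$ for any source minimizer $f^*$.

Theorems 2 and 3 thus contain both of their main theorems up to that constant. Since Theorem 1 is uniform in $f$, applying it with another $\rho$ also certifies the target tail risk of these same estimators.

### 4.2. Scenario II: Transport and Reweighting

Call $\tilde P$ a *reweighting* of $Q$ if $\mathbb E_{\tilde P}h\le\rho(h(z))$, with $z\sim Q$, for every bounded Borel $h\ge0$. For CVaR this means $d\tilde P/dQ\le1/\alpha$. For a divergence criterion it includes every member of the divergence ball around $Q$. Define

$$d_\rho(P^*,\tilde P)=\inf\{d_W(P^*,Q):\tilde P\text{ is a reweighting of }Q\}\ \le\ d_W(P^*,\tilde P).$$

Apply Theorems 2 and 3 to $Q$ and take the infimum. For $r>0$ and finite $d_\rho$, this gives

$$\mathbb E_{\tilde P}\,\ell(\hat f_{DRO},z)\le J_r^*+L_r\big(d_\rho(P^*,\tilde P)-r\big)_++2\mathcal E_n,$$

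$$\mathbb E_{\tilde P}\,\ell(\hat f_{RS},z)\le J^*+k_{\tau_\epsilon}d_\rho(P^*,\tilde P)+\epsilon+2\mathcal E_n.$$

The shift term now charges only the transport that reweighting cannot explain. For example, under CVaR a subpopulation of mass at least $\alpha$ has $d_\rho=0$, although its Wasserstein distance from $P^*$ can be comparable to the diameter. In exchange, the benchmarks $J^*$ and $J_r^*$ are measured by $\rho$.

Evaluating $\omega$ gives the following optimal errors for $\lambda^3\le D\le n$. In the last two rows the constants depend on the fixed divergence ball.

| Criterion | Optimal error divided by $M$ |
|---|---|
| Expectation | $\sqrt{D/n}$ |
| CVaR at tail level $\alpha$ | $\min\{1,\sqrt{D/(\alpha n)}\}$ |
| $\chi^2$ ball of radius $\gamma$ | $\min\{1,\sqrt{(1+\gamma)D/n}\}$ |
| Cressie–Read ball of order $q/(q-1)$, $q\ge2$, where $\varphi(p)\asymp p^{1/q}$ | $(D/n)^{1/q}$ |
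| Kullback–Leibler ball, where $\varphi(p)\asymp1/\log(e/p)$ | $1/\log(en/D)$ |

Already at $r=0$, the fourth row improves the order $\sqrt{D\log n}\,n^{-1/q}$ given by the covering argument of Duchi and Namkoong [2021].

## 5. Application to Network Lot-sizing

Li et al. [2025] report the 95% quantile of cost in a network lot-sizing problem, while their theorems concern the mean. Theorem 1 gives a guarantee for the tail.

Consider $N$ stores with stock $x\in[0,\bar x]^N$ and demand $z\in[0,\bar z]^N$. All unit costs are nonnegative, and the initial and emergency ordering costs are at most $\bar l$. Any shortage can be covered by emergency orders. Hence the total cost is continuous, lies in $[0,M]$ with $M=N\bar l(\bar x+\bar z)$, and is $2N\bar l$-Lipschitz in $x$ for the sup norm. A grid on $x$ gives $\mathcal N(u)\le\lceil M/u\rceil^N$.

CVaR at tail level $\alpha$ dominates the $(1-\alpha)$-quantile. It satisfies Proposition 2(a) with $q=2$ and $A=\alpha^{-1/2}$. So, with probability at least $1-\delta$, every pair $(x,k)$ feasible for the CVaR version of (2) has a $(1-\alpha)$-quantile of target cost at most

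$$\tau+k\,d_W(P^*,\tilde P)+CM\sqrt{\frac{N+\lambda+\log(1/\delta)}{\alpha n}}\qquad\text{for all }\tilde P.$$

Only feasibility is used, so this also covers solutions of conservative tractable approximations.

## References

E. Aigner-Horev, D. Rosenberg, and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

Y. An and R. Gao. Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*, 2021.

W. Azizian, F. Iutzeler, and J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*, 2023.

D. Bartl and L. Tangpi. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479, 2020.

J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

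O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28, 1995.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49, 2021.

D. Jaeschke. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Annals of Statistics*, 7, 1979.

E. Jouini, W. Schachermayer, and N. Touzi. Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics*, 9, 2006.

S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.

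T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.

J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Z. Li, Y. Xu, and R. Zhan. Statistical properties of robust satisficing. arXiv:2405.20451, 2024.

Z. Li, X. Mao, Y. Xu, and R. Zhan. Statistical properties of robust optimization under distribution shifts. *NeurIPS MLxOR Workshop*, 2025.

Z. Li, X. Mao, Y. Xu, and R. Zhan. Statistical properties of robust learning under distributional shifts. arXiv:2608.13133, 2026.

D. Z. Long, M. Sim, and M. Zhou. Robust satisficing. *Operations Research*, 71, 2023.

Z. Mhammedi, B. Guedj, and R. Williamson. PAC-Bayesian bound for the conditional value at risk. *NeurIPS*, 2020.

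M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 1987.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

D. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Q. Wu, J. Y.-M. Li, and T. Mao. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716, 2022.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

Let $\eta=\sqrt{D/n}$. Choose $p\in[\eta^2,1]$ with $\varphi(p)\eta/\sqrt p\ge\omega(\eta)/2$. Put $N=\lceil\sqrt p/\eta\rceil\le2\sqrt p/\eta$ and $y_i=i\eta/32$. Then $\sqrt p/32\le y_N\le1/16$, so $\varphi(y_N^2)\ge\varphi(p)/1024$. Telescoping from $\varphi(0)=0$, some $i<N$ satisfies

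$$\varphi(y_{i+1}^2)-\varphi(y_i^2)\ge\omega(\eta)/4096.\tag{6}$$

Set $q_0=y_i^2$ and $q_1=(y_i+\eta/4)^2$, so that $q_0+q_1<1$.

Let $\mathcal Z$ consist of $z_0$ and points $z_{j,s}$ for $j\le D$ and $s=\pm1$, at mutual distances at least $\Delta$. For $f\in\{\pm1\}^D$, set $\ell(f,z_0)=0$ and $\ell(f,z_{j,s})=M\mathbf 1\{s\ne f_j\}$. For $\sigma\in\{\pm1\}^D$, let $P_\sigma$ give mass $q_1/D$ to each $z_{j,\sigma_j}$, mass $q_0/D$ to each $z_{j,-\sigma_j}$, and the rest to $z_0$. If $f$ and $\sigma$ differ on a fraction $H$ of the coordinates, then

$$\rho_{P_\sigma}(f)=M\varphi\big((1-H)q_0+Hq_1\big).$$

For neighboring $\sigma,\sigma'$ we have $\sum_z(\sqrt{P_\sigma(z)}-\sqrt{P_{\sigma'}(z)})^2=1/(8n)$. Their $n$-fold products are therefore within total variation $1/\sqrt8<1/2$. For uniform $\sigma$, Assouad's argument gives $\Pr(\hat f_j\ne\sigma_j)\ge1/4$ for each $j$. Hence $\mathbb EH\ge1/4$ for some fixed $\sigma$, and then $\Pr(H\ge1/8)\ge1/7$.

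On that event, convexity of the square gives

$$(1-H)q_0+Hq_1\ge\big(\tfrac78\sqrt{q_0}+\tfrac18\sqrt{q_1}\big)^2=y_{i+1}^2.$$

A transport of cost $r$ moves mass at most $r/\Delta$. Taking $f=\sigma$ thus gives $J_r^*\le M\varphi(q_0)+M\varphi(r/\Delta)$. Choose $\Delta$ so that $\varphi(r/\Delta)\le\omega(\eta)/8192$, and apply (6). ∎

### A.2 Proof of Theorem 1

Rescaling $\ell$ and $k$, assume $M=1$. Write $\mu h=\int h\,d\mu$ and $\|h\|_\mu=(\mu h^2)^{1/2}$. For bounded Borel $\psi$ and $k>0$, let

$$T_k\psi(z)=\sup_y\{\psi(y)-k\,d(z,y)\}.$$

The operator $T_k$ is monotone and commutes with adding constants. Moreover $T_k\psi\ge\psi$, and $T_k\psi(z)$ is nonincreasing and convex, hence continuous, in $k$.

A supremum of continuous functions on a separable metric space equals the supremum of a countable subfamily. So $T_k\psi$ is Borel and has Borel near-maximizers. Consequently,

$$\sup_{\pi:\ Z\sim\mu}\mathbb E_\pi[\psi(Y)-k\,d(Z,Y)]=\mu T_k\psi,\tag{7}$$

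where $\pi$ ranges over the laws of $(Z,Y)$ with first marginal $\mu$ and finite cost.

The following lemma handles all multipliers $k$ at once.

**Lemma 1.** *Let $x\ge1$ and $s\ge\sqrt{x/n}$. Let $U_k,V_k$, $k>0$, be Borel functions that are pointwise continuous and nonincreasing in $k$. Assume $0\le V_k\le U_k\le e^x$ and $h_k:=U_k-V_k\le1$. With probability at least $1-3e^{-x}$,*

$$|(\hat P_n-P^*)h_k|\le Cs\sqrt{x/n}$$

*for every $k$ that satisfies, for $\mu=P^*$ or for $\mu=\hat P_n$,*

$$\|h_k\|_\mu\le s\quad\text{and}\quad\|U_k\wedge1\|_\mu\le e^xs.\tag{8}$$

*Proof.* We use the following combination of van der Vaart and Wellner [1996, Lemma 3.4.2] and Bousquet [2002]. Let $\mathcal H$ be a pointwise separable class of $[0,1]$-valued functions with $\|h\|_{P^*}\le\sigma$. Let $\mathcal I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(t,\mathcal H,L_2(P^*))}\,dt$ be its bracketing integral. Then, with probability at least $1-e^{-y}$,

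$$\sup_{h\in\mathcal H}|(\hat P_n-P^*)h|\le C\Big(\frac{\mathcal I}{\sqrt n}+\frac{\mathcal I^2}{\sigma^2n}+\sigma\sqrt{\frac yn}+\frac yn\Big).\tag{9}$$

Let $I=\{k:\|U_k\wedge1\|_{P^*}\le2e^xs\}$. If some $k$ lies outside $I$, the monotone limit $U_*=\inf_{k\notin I}(U_k\wedge1)$ has $P^*U_*^2\ge4e^{2x}s^2$. By the multiplicative Chernoff bound, $\hat P_nU_*^2>P^*U_*^2/4$ except with probability $\exp(-\frac9{32}nP^*U_*^2)\le e^{-x}$. Outside this exceptional event, every $k$ satisfying (8) lies in $I$.

Put $G_k=U_k+V_k$. Since $U_k\le e^x(U_k\wedge1)$, we have $P^*G_k^2\le16e^{4x}s^2$ on $I$. For $k<k'$,

$$|h_k-h_{k'}|\le G_k-G_{k'},\qquad P^*(G_k-G_{k'})^2\le P^*G_k^2-P^*G_{k'}^2.$$

Split $I$ into at most $1+16e^{4x}s^2/t^2$ intervals on which $P^*G_k^2$ varies by at most $t^2$. On each interval, the pointwise infimum and supremum of $h_k$ form a bracket of size at most $t$. Their squares bracket $h_k^2$ with size at most $2t$.

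For $i\ge0$, let $\mathcal H_i=\{h_k,h_k^2:k\in I,\ \|h_k\|_{P^*}\le2^is\}$. With $\sigma=2^is$, this class has $\mathcal I\le C\sigma\sqrt x$. Apply (9) with $y=x+i\le n\sigma^2$. Except with total probability $2e^{-x}$,

$$\sup_{h\in\mathcal H_i}|(\hat P_n-P^*)h|\le C2^i\sqrt{1+i}\;s\sqrt{x/n}\qquad\text{for all }i\ge0.\tag{10}$$

Let $k$ satisfy (8), and let $i\ge0$ be least with $\|h_k\|_{P^*}\le2^is$. If $i\ge1$, then (8) holds for $\hat P_n$. Applying (10) to $h_k^2$ gives

$$4^{i-1}s^2<P^*h_k^2\le s^2+C2^i\sqrt{1+i}\,s^2.$$

So $i$ is bounded by a universal constant, and (10) applied to $h_k$ proves the lemma. ∎

**Step 1: scales.** Let $u_j=2^{-j}$. For $j\ge1$, define

$$x_j=\log\mathcal N(u_{j+1})+6\lambda2^j+\log(1/\delta),\qquad \eta_j=\sqrt{x_j/n},\qquad \gamma_j=\kappa_{2^j}(\eta_j).$$

Let $K$ be the largest $j$ with $\eta_j\le1$, or $K=0$ if there is none. Then $\gamma_{K+1}=1$. Put $\Sigma=\sum_{j=1}^{K+1}u_j\gamma_j$.

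For $u\in(u_{j+2},u_{j+1}]$, we have $x_j\le3(\log\mathcal N(u)+\lambda/u+\log(1/\delta))$. By (4), $\gamma_j$ is at most twice the integrand of (5) on this interval, which has length $u_j/4$. So it suffices to prove the theorem with $C\Sigma$ in place of $\mathcal E_n$.

Define truncation levels $\beta_0=\infty$, $\beta_j=\varphi(\eta_j^2)/\eta_j^2$ for $1\le j\le K$, and $\beta_{K+1}=0$. They are nonincreasing. For $1\le j\le K$, the properties of $\varphi$ and (4) give

$$1\le\beta_j\le\min\{\beta,n\},\qquad \beta_1/\beta_j\le x_j,\qquad \beta_j\eta_j^2\le\gamma_j,\qquad \eta_j\le\gamma_j.\tag{11}$$

For $a>0$, let $j(a)=\max\{j:a\le\beta_j\}$.

**Step 2: a finite family of chains.** For $1\le j\le K$, fix a minimal $u_{j+1}$-net of $\mathcal A$ and a nearest-point map onto it. Given $\ell\in\mathcal A$, let $\ell_K$ be its image in the $K$th net. Recursively, let $\ell_j$ be the image of $\ell_{j+1}$ in the $j$th net. Then $\|\ell_j-\ell\|_\infty\le u_j$, and $\ell_j$ determines $\ell_1,\dots,\ell_{j-1}$.

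Let $\theta:[0,\infty)\to[0,1]$ be any nondecreasing function. Let $\lceil a\rceil_j$ be the least point of the grid $\{e^{iu_j}-1:i\ge0\}$ that is at least $a$. Thus

$$a\le\lceil a\rceil_j\le a^{(j)}:=e^{u_j}(1+a)-1.$$

Let $\theta_j(a)$ be $\theta(\lceil a\rceil_j)$ rounded up to a multiple of $u_j$. Define $q_0=0$ and

$$q_j(a,y)=\max_{1\le i\le j}\big(\ell_i(y)-\theta_i(a)-2u_i\big)_+,\qquad \psi_j(y)=\int_0^\infty q_{j\wedge j(a)}(a,y)\,da.$$

Then $0=\psi_0\le\psi_1\le\dots\le\psi_K\le\beta_1$. With $\Delta_j(a)=\theta(a^{(j)})-\theta(a)+4u_j$, we have for $0\le j\le K$,

$$\big(\ell-\theta(a)-\Delta_j(a)\big)_+\le q_j(a,\cdot)\le\big(\ell-\theta(a)-u_j\big)_+.\tag{12}$$

For every nonincreasing $\nu\ge0$ and closed interval $I\subset[0,\infty)$,

$$\int_I\nu\Delta_j\,da\le2u_j\sup_{a\in I}(1+a)\nu(a)+4u_j\int_I\nu\,da.\tag{13}$$

To see this, write $\theta(a^{(j)})-\theta(a)=\int_0^1\mathbf 1\{\theta(a)\le t<\theta(a^{(j)})\}\,dt$. For fixed $t$, the points $a\in I$ at which the indicator equals one lie in $[a_0,a_0^{(j)}]$, where $a_0$ is their infimum. This interval has length at most $2u_j(1+a_0)$, and $\nu\le\nu(a_0)$ on it. Fubini's theorem gives (13).

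Taking $\nu=1$ in (13) yields

$$\int_0^{a}\Delta_{j-1}\le12u_j(1+a).\tag{14}$$

Since $\psi_j-\psi_{j-1}=\int_0^{\beta_j}(q_j-q_{j-1})\,da$, (12) and (14) imply, for every $k>0$,

$$0\le T_k\psi_j-T_k\psi_{j-1}\le12u_j(1+\beta_j)\le b_j:=24u_j\beta_j.\tag{15}$$

**Step 3: the good event.** The pair $(\psi_{j-1},\psi_j)$ is determined by $\ell_j$ and the restrictions of $\theta_1,\dots,\theta_j$ to $(0,\beta_1]$. The restriction of $\theta_i$ is a nondecreasing sequence of length $N_i=\lceil2^i\log(1+\beta_1)\rceil$ with $2^i+1$ possible values. Since $1+N_i/2^i\le e^\lambda$, the number of such sequences is

$$\binom{N_i+2^i}{2^i}\le\big(e(1+N_i/2^i)\big)^{2^i}\le e^{2\lambda2^i}.$$

As $\ell$ and $\theta$ vary, there are therefore at most $\mathcal N(u_{j+1})e^{4\lambda2^j}$ pairs at level $j$.

To each pair apply Lemma 1 with

$$U_k=T_k\psi_j/b_j,\qquad V_k=T_k\psi_{j-1}/b_j,\qquad x=x_j,\qquad s=2\gamma_j/(\eta_j\beta_j).$$

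By (11), $s\ge\eta_j$ and $U_k\le2^jx_j\le x_j^2\le e^{x_j}$. By (15), $U_k-V_k\le1$. The total failure probability is at most $3\delta\sum_{j\ge1}e^{-2^{j+1}}\le\delta$.

We work on the complementary event. Note that $b_js=48u_j\gamma_j/\eta_j$ and $e^{x_j}u_j\ge1$. Thus, for every chain, level $j$ and multiplier $k>0$,

$$|(\hat P_n-P^*)(T_k\psi_j-T_k\psi_{j-1})|\le Cu_j\gamma_j\tag{16}$$

whenever, for $\mu=P^*$ or for $\mu=\hat P_n$,

$$\|T_k\psi_j-T_k\psi_{j-1}\|_\mu\le48u_j\gamma_j/\eta_j,\qquad \|T_k\psi_j\wedge b_j\|_\mu\le48\gamma_j/\eta_j.\tag{17}$$

The rest of the proof is deterministic.

**Step 4: linearization.** The Bernstein polynomials of any $g_0\in\mathcal G$ are nondecreasing and concave, and they have the same endpoint values as $g_0$. They lie below $g_0$ by Jensen's inequality and converge to it pointwise. Hence $\rho$ is the supremum of $\rho^g$ over all these polynomials $g$. Suprema commute, so it suffices to prove the theorem for the functionals $R^g_r$ and $F^g_k$ built from one such $g$. We will use $\rho^g\le\rho$ and $g\le\varphi$.

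Fix $f$ and $k>0$, and write $\ell=\ell(f,\cdot)$ and $T=T_k$. Let $(\mu,\mu')$ be $(P^*,\hat P_n)$ in either order. For small $\zeta\in(0,1)$, choose a law $\pi$ of $(Z,Y)$ with $Z\sim\mu$ and

$$\rho^g(\ell(Y))-k\,\mathbb E_\pi d(Z,Y)\ge F_k^g(\mu,f)-\zeta^2.$$

Let $S(t)=\pi(\ell(Y)>t)$. Let $w(t)=g'(S(t))$ on $[0,1]$ and $w(t)=0$ for $t<0$. The function $w$ is nondecreasing, so $v(s)=\int_0^sw$ is convex on $(-\infty,1]$.

Compare $\pi$ with $(1-\zeta)\pi+\zeta\pi'$, where $\pi'$ has first marginal $\mu$ and finite cost. Taylor's formula for $g$ and the near-optimality of $\pi$ give

$$(\mathbb E_{\pi'}-\mathbb E_\pi)\big[v(\ell(Y))-k\,d(Z,Y)\big]\le\zeta(1+\|g''\|_\infty).$$

By (7), the slack

$$\xi:=T(v\circ\ell)(Z)-v(\ell(Y))+k\,d(Z,Y)\ge0$$

satisfies $\mathbb E_\pi\xi\le\zeta(1+\|g''\|_\infty)$. Take $\zeta$ small enough that $\|\xi\wedge b_j\|_\pi\le(b_j\mathbb E_\pi\xi)^{1/2}\le u_j$ for all $j\le K$.

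Now choose

$$\theta(a)=\operatorname{Leb}\{t\in[0,1]:w(t)\le a\},\qquad \nu(a)=\operatorname{Leb}\{p\in[0,1]:g'(p)>a\},$$

and let $(\psi_j)$ be the chain of $(\ell,\theta)$. The layer-cake formula gives

$$v(s)=\int_0^\infty(s-\theta(a))_+\,da,\qquad g(p)=\int_0^\infty\min\{p,\nu(a)\}\,da.\tag{18}$$

We have $S(t)\ge\nu(a)$ for $t<\theta(a)$, and $S(t)\le\nu(a)$ for $t>\theta(a)$. Hence $\rho^g(\ell(Y))=\Gamma+\mathbb E_\pi v(\ell(Y))$, where $\Gamma=\int_0^\infty\nu\theta\,da$. Since $\psi_K\le v\circ\ell$ by (12) and (18),

$$\Gamma+\mu T\psi_K\le F_k^g(\mu,f)+\mathbb E_\pi\xi.\tag{19}$$

**Step 5: the cost of truncation.** For every distribution $Q$ and every $s\ge0$,

$$\int_0^1\min\{Q(\ell>t),\nu(a)\}\,dt\le\nu(a)s+Q(\ell-s)_+.$$

Take $s=\theta(a)+\Delta_{j(a)}(a)$ and integrate over $a$. By (12) and (18),

$$\rho^g_Q(f)\le\Gamma+Q\psi_K+\sum_{j=0}^K\int_{\beta_{j+1}}^{\beta_j}\nu\Delta_j\,da.$$

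By (18), both $a\nu(a)$ and $\int_a^\infty\nu$ are at most $g(\nu(a))$. Also $\nu(a)\le g(\nu(a))$. So (13) bounds the $j$th summand by $8u_j\,g(\nu(\beta_{j+1}))$.

For $1\le i\le K$, concavity gives $g'(\eta_i^2)\le g(\eta_i^2)/\eta_i^2\le\beta_i$. Thus $\nu(\beta_i)\le\eta_i^2$ and $g(\nu(\beta_i))\le\gamma_i$. The latter also holds for $i=K+1$, because $\gamma_{K+1}=1$. The sum is therefore at most $16\Sigma$, and (7) gives

$$F_k^g(\mu',f)\le\Gamma+\mu'T\psi_K+16\Sigma.\tag{20}$$

**Step 6: the size of each link.** Fix $1\le j\le K$, and put $W=\min\{\beta_j,\ w(\ell(Y)-u_j)\}$. We first show that

$$\|W\|_\pi\le2\gamma_j/\eta_j.\tag{21}$$

Let $\bar W=\min\{\beta_j,w(iu_j)\}$ on $\{iu_j<\ell(Y)\le(i+1)u_j\}$ for $0\le i<2^j$, and let $\bar W=0$ on $\{\ell(Y)=0\}$. Then $W\le\bar W$, and $\bar W$ takes at most $2^j$ nonzero values.

For $t\ge0$, the event $\{\bar W>t\}$ is empty or equals $\{\ell(Y)>iu_j\}$ for some $i$ with $w(iu_j)>t$. In the second case, its probability $p$ satisfies $g(p)\ge pg'(p)\ge pt$. Integrating over $t$ gives $\rho(\bar W)\ge\frac12\|\bar W\|_\pi^2$.

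The variable $\bar W/\max\{\beta_j,\|\bar W\|_\pi/\eta_j\}$ is admissible in the definition of $\gamma_j$. Hence

$$\tfrac12\|\bar W\|_\pi^2\le\gamma_j\max\{\beta_j,\ \|\bar W\|_\pi/\eta_j\}.$$

Together with $\beta_j\le\gamma_j/\eta_j^2$, this proves (21).

Next let $\bar\psi=v(\ell-u_j)$, so that $\psi_j\le\bar\psi$ by (12) and (18). By convexity, $v(s)-v(s-u_j)$ is nondecreasing in $s$. Every $y$ with $\ell(y)\ge\ell(Y)$ therefore satisfies

$$\bar\psi(y)-k\,d(Z,y)\le T(v\circ\ell)(Z)-\big[v(\ell(Y))-\bar\psi(Y)\big]=\bar\psi(Y)-k\,d(Z,Y)+\xi.$$

It follows that

$$T\psi_j(Z)\le\xi+\sup_{y:\ \ell(y)\le\ell(Y)}\{\bar\psi(y)-k\,d(Z,y)\}.\tag{22}$$

Suppose first that $W=w(\ell(Y)-u_j)$. For $a\ge W$ we have $\theta(a)\ge\ell(Y)-u_j$. For $a\le W$ we have $j(a)\ge j$. So every $y$ in the supremum in (22) satisfies, by (18), (12) and (14),

$$\bar\psi(y)=\int_0^W(\ell(y)-u_j-\theta(a))_+\,da\le\min\big\{W,\ \psi_{j-1}(y)+12u_j(1+W)\big\}.$$

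Combining this with (22) and (15) gives

$$(T\psi_j-T\psi_{j-1})(Z)\le12u_j(1+W)+\xi\wedge b_j,\qquad T\psi_j(Z)\wedge b_j\le12W+\xi\wedge b_j.\tag{23}$$

In the remaining case $W=\beta_j$. Then (23) follows directly from (15) and $b_j\le12\beta_j$.

Take $L_2(\pi)$ norms in (23), and use (21) and $\gamma_j/\eta_j\ge1$. The two norms are at most $37u_j\gamma_j/\eta_j$ and $25\gamma_j/\eta_j$. Since $Z\sim\mu$, condition (17) holds.

**Step 7: conclusion.** Sum (16) over $j$. Since $T\psi_0=0$, we get $|(\mu'-\mu)T\psi_K|\le C\Sigma$. With (19) and (20), and letting $\zeta\to0$,

$$F_k^g(\mu',f)\le F_k^g(\mu,f)+C\Sigma.$$

The order of $\mu$ and $\mu'$ was arbitrary, so the bound is two-sided. For $k=0$, the functional does not depend on $\mu$.

The map $Q\mapsto\rho^g_Q(f)$ is concave and $d_W(\cdot,\mu)$ is convex. So $r\mapsto R_r^g(\mu,f)$ is concave and nondecreasing, and $F_k^g=\sup_{r\ge0}\{R_r^g-kr\}$ for $k>0$. Taking a supergradient at $r>0$ gives

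$$R_r^g(\mu,f)=\inf_{k>0}\{kr+F_k^g(\mu,f)\}.$$

The bound therefore passes to $R_r^g$ for all $r>0$.

Finally, convergence in $d_W$ implies weak convergence. The sets $\{\ell\ge t\}$ are closed and $g$ is continuous. The portmanteau theorem and Fatou's lemma then give $R_r^g(\mu,f)\to R_0^g(\mu,f)$ as $r\downarrow0$. This covers $r=0$. ∎

### A.3 Proof of Theorem 2

Write $\hat f=\hat f_{DRO}$ and $s=d_W(P^*,\tilde P)$. Theorem 1 and the optimality of $\hat f$ give

$$R_r(P^*,\hat f)\le U:=J_r^*+2\mathcal E_n.$$

If $s\le r$, then $\rho_{\tilde P}(\hat f)\le U$. Otherwise let $Q=(1-r/s)P^*+(r/s)\tilde P$. By convexity, $d_W(Q,P^*)\le r$ and $d_W(Q,\tilde P)\le s-r$.

When $\beta<\infty$, each $g\in\mathcal G$ is $\beta$-Lipschitz. With $\ell=\ell(\hat f,\cdot)$, this gives

$$\rho^g_{\tilde P}(\hat f)\le\rho^g_Q(\hat f)+\beta\int_0^M|\tilde P(\ell>t)-Q(\ell>t)|\,dt\le U+\beta L(s-r).$$

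When $\beta=\infty$, the resulting bound is trivial, since either $\beta L=\infty$ or the losses are constant.

For $r>0$, concavity gives $U\ge\rho^g_Q(\hat f)\ge(1-r/s)\underline J+(r/s)\rho^g_{\tilde P}(\hat f)$. Rearranging,

$$\rho^g_{\tilde P}(\hat f)\le U+\frac{U-\underline J}{r}(s-r).$$

Take the smaller of the two bounds, take the supremum over $g$, and subtract $\tilde J$. ∎

### A.4 Proof of Theorem 3

Feasibility of $(f,k)$ in (2) means $F_k(\hat P_n,f)\le\tau$. By Theorem 1, every feasible pair satisfies

$$\rho_{\tilde P}(f)\le\tau+k\,d_W(P^*,\tilde P)+\mathcal E_n.$$

Theorem 1 at $r=0$ gives $|\tau_\epsilon-J^*-\epsilon|\le\mathcal E_n$, which proves the first claim.

If $F_k(P^*,f)\le J^*+\epsilon-2\mathcal E_n$, then $F_k(\hat P_n,f)\le J^*+\epsilon-\mathcal E_n\le\tau_\epsilon$. So $(f,k)$ is feasible and $k_{\tau_\epsilon}\le k$. ∎

### A.5 Proof of Proposition 2

(a) If $0\le X\le1$ and $\mathbb EX^2\le\eta^2$, then $\mathbb EX^q\le\eta^2$. Hence $\kappa_m(\eta)\le A\eta^{2/q}$. Insert this into (5), and use the subadditivity of $y^{1/q}$ and $\int_0^M(M/u)^{1/q}du\le2M$.

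(b) We first show that, for $n^{-1/2}\le\eta\le1$,

$$\kappa_m(\eta)\le C\sqrt{\min\{m,e^\lambda\}}\;\omega(\eta).\tag{24}$$

Let $X$ be admissible and $S(t)=\Pr(X>t)$, so that $\rho(X)\le\int_0^1\varphi(S(t))\,dt$. Put $p_0=\min\{\beta,n\}^{-2}$.

The set $\{S\le p_0\}$ contributes at most $\omega(\eta)$. If $\beta\ge n$, this holds because $\varphi(p_0)\le\varphi(\eta^2)$. If $\beta<n$, Cauchy–Schwarz bounds the contribution by $\beta\int_{\{S\le p_0\}}S\le\beta\eta\sqrt{p_0}=\eta$.

Split $\{S>p_0\}$ into the intervals on which $2^{-i-1}<S\le2^{-i}$, with lengths $c_i$. The number $N$ of nonempty intervals is at most $\min\{m,3e^\lambda\}$. Moreover,

$$\sum_ic_i\le1,\qquad \sum_ic_i^22^{-i-1}\le\int_0^12tS(t)\,dt\le\eta^2.$$

Since $\varphi(2^{-i})\le\omega(\eta)(1+2^{-i/2}/\eta)$, Cauchy–Schwarz bounds their contribution by $(1+\sqrt{2N})\,\omega(\eta)$. This proves (24).

Now let $\eta^2=(D+\lambda^3+\log(1/\delta))/n$. If $\eta>1$, the claim is trivial. Otherwise put $y=M/u$. The argument of the modulus in (5) is at most $\eta\sqrt{\log(ey)+y/\lambda^2}$. By (4) and (24),

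$$\mathcal E_n\le CM\omega(\eta)\int_1^\infty\sqrt{\min\{y,e^\lambda\}}\Big(\sqrt{\log(ey)}+\frac{\sqrt y}\lambda\Big)\frac{dy}{y^2}.$$

The first part of the integral is at most $\int_1^\infty y^{-3/2}\sqrt{\log(ey)}\,dy<\infty$. The second part equals $(\lambda+2)/\lambda\le3$. ∎

## B Supplementary Theoretical Results

### B.1 The Iterated Logarithm Is Necessary

Consider the mean–semideviation criterion $\rho(X)=\mathbb EX+\|(X-\mathbb EX)_+\|_2$. It satisfies $\rho(X)\le2\|X\|_2$. For a single loss and fixed $\delta$, Theorem 1 gives an error of order $\sqrt{\log\log n/n}$. This order is attained.

**Proposition 3.** *For this criterion, there are a single loss and a fixed source such that, with probability tending to one,*

$$\sup_{r>0}|R_r(\hat P_n,f)-R_r(P^*,f)|\ge\tfrac13\sqrt{\log\log n/n}.$$

*Proof.* Take $\mathcal Z=[0,1]$ and $\ell=\mathbf 1_{\{0\}}$. Let $P^*$ be the law of $e^{-1/U}$ for uniform $U$, and let $\hat G_n$ be the empirical distribution function of the underlying uniforms. The limit theorem of Jaeschke [1979] implies that

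$$\sup_{n^{-4/5}\le p\le n^{-3/5}}\frac{\sqrt n\,(\hat G_n(p)-p)}{\sqrt{2p(1-p)\log\log n}}\to1\quad\text{in probability}.$$

So, with probability tending to one, some $p$ in this range has $\hat G_n(p)\ge p+\sqrt{p\log\log n/n}$.

Let $r=e^{-1/p}$. Moving all sample points in $[0,r]$ to $0$ costs at most $r$, so $R_r(\hat P_n,f)\ge\varphi(\hat G_n(p))$.

Under $P^*$, a budget $r$ moves mass at most $1/n$ from $(nr,1]$ to $0$. For large $n$, $P^*([0,nr])=p/(1-p\log n)\le p+1/n$. Thus $R_r(P^*,f)\le\varphi(p+2/n)$.

Here $\varphi(t)=t+(1-t)\sqrt t$. For large $n$, its derivative is at least $1/(2\sqrt{2p})$ on $[p,2p]$. The claim follows because $2/n\ll\sqrt{p\log\log n/n}\le p$. ∎

### B.2 One Event for All Criteria

**Remark 1.** If $\lambda$ is replaced by $\log(e+\log n)$, Theorem 1 holds on a single event for all $\rho$ satisfying Assumption 2, each with its own modulus. The criterion may then also be chosen after seeing the data.

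To verify this, replace the constant $6$ in $x_j$ by $8$. The quantities $x_j$ and $K$ no longer depend on $\rho$. Round each $\beta_j$, $1\le j\le K$, up to a power of two, and replace $\gamma_j$ by a power of two in $[2\gamma_j,4\gamma_j)$.

The relations (11) remain valid with the upper bound $\beta_j\le n$. Apart from (11) and the monotonicity of $(\beta_j)$, Steps 2–7 use only $\beta_j\ge\varphi(\eta_j^2)/\eta_j^2$ and $\gamma_j\ge\kappa_{2^j}(\eta_j)$. Level $j$ of the good event depends on $\rho$ only through $(\beta_1,\dots,\beta_j,\gamma_j)$. This vector has at most $e^{2\lambda(j+1)}\le e^{2\lambda2^j}$ possible values, which the larger $x_j$ absorbs in the union bound.
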